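# Multiple-Instance Learning from Distributions with Exceptional Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Doran and Ray (2016) showed that an instance concept of VC dimension $d$ can be learned to error $\epsilon$ from $O\big(\frac{1}{\epsilon\gamma}(d\log\frac{1}{\epsilon\gamma}+\log\frac1\delta)\big)$ bag-labeled instances, provided that every negative instance occurs in negative bags at least a fraction $\gamma$ of the time. We remove this proviso at no cost in sample size. If the instances that violate it have probability $\eta$, our learner has error at most $\eta+\epsilon$, and it knows neither $\eta$ nor $\gamma$. No learner can guarantee less than $\eta$, and no learner that outputs a member of the concept class, including that of Doran and Ray, can guarantee less than $2\eta$. The sample size grows as $1/\epsilon$ up to a logarithm, however large $\eta$ is, whereas earlier techniques give $1/\epsilon^2$. Our basic hypothesis is randomized, and for fixed confidence a deterministic one attains the same bound. We also treat negative bags that contain positive instances, bag classification, and ranking.

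**Keywords:** multiple-instance learning, learning theory, one-sided noise, improper learning

## 1. Introduction

Labels are often easier to obtain for a whole object than for its parts. An assay tells us that a molecule is active without naming the responsible conformation, and a caption tells us that a photograph shows a boat without locating it. Multiple-instance (MI) learning describes such data as labeled *bags* of unlabeled *instances*, where a positive instance makes its bag positive (Dietterich et al., 1997). One may wish to label new bags or to recover the labels of instances.

Recovering instance labels requires some link between instances and negative bags. Blum and Kalai (1998) obtained one by drawing all instances independently from a single distribution. Doran and Ray (2016), whom we cite as DR, gave each bag its own distribution. They required instead that *every* negative instance be seen in a negative bag with conditional probability at least $\gamma$. Their Theorem 1 shows that a class of VC dimension $d$ is then learnable from $O(N)$ examples, where

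$$N=\frac{1}{\epsilon\gamma}\Big(d\log\frac1{\epsilon\gamma}+\log\frac1\delta\Big).$$

This requirement is easily violated. Water appears in many photographs without boats, but a wake may never do so, and then the theorem does not apply. DR ask in their Section 5.4 what can be learned under weaker assumptions. We answer in terms of the probability $\eta$ of the offending instances. Our contributions are the following:

1. We show that $O(N)$ examples suffice for instance error $\eta+\epsilon$, for every value of $\eta$. The case $\eta=0$ gives Theorem 1 of DR.
2. We give two deterministic versions. One uses only $O(\log\frac1\epsilon)$ calls to the learning rule of DR.
3. We prove that the coefficient of $\eta$ is optimal, and that the sample size is optimal when $\epsilon^{O(1)}\le\gamma\le\frac12$.
4. We allow positive instances in negative bags, with a coefficient on this second kind of violation that is arbitrarily close to optimal.
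5. We derive corresponding guarantees for classifying bags and ranking instances.

## 2. Bags as Distributions with Exceptional Instances

In this section, we recall the model of DR and replace two of its assumptions by quantities that measure their failure.

### 2.1 The Generative Model

A bag $B$ is a probability distribution on an instance space $\mathcal X$. Bags are drawn from a fixed distribution and labeled by a function $F$. Instances have hidden labels given by a concept $f$ in a known class $\mathcal F$ of VC dimension at most $d$, where $d\ge1$. An example $(x,y)$ is generated by drawing $B$, drawing $x\sim B$, and setting $y=F(B)$. The learner receives $n$ independent examples. We identify concepts with their sets of positive instances and make the usual measurability assumptions.

**The Assumptions of DR.** Let $c(x)=\mathrm P[y=1\mid x]$. Condition 1 of DR defines the distribution of $x$ as above. The others are:

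- *Condition 2.* If $f(x)=1$, then $c(x)=1$.
- *Condition 3.* If $f(x)=0$, then $c(x)\le1-\gamma$.
- *Condition 4.* If $F(B)=1$, then $\mathrm P[f(x)=1\mid B]\ge\pi$.

Theorem 1 of DR uses Conditions 2 and 3. We never assume Condition 3.

**Definition 1 (Exceptional instances)** *For $\gamma\in(0,1]$, let*

$$\mathcal E_\gamma=\{x: f(x)=0,\ c(x)>1-\gamma\},\qquad \eta(\gamma)=\mathrm P[x\in\mathcal E_\gamma],\qquad \nu=\mathrm P[f(x)=1,\ y=0].$$

Up to null sets, Condition 3 says that $\eta(\gamma)=0$, and Condition 2 says that $\nu=0$. A negative instance outside $\mathcal E_\gamma$ satisfies $1\le(1-c(x))/\gamma$. Hence, for every $\phi:\mathcal X\to[0,1]$,

$$\mathrm E[(1-f)\phi]\;\le\;\mathrm E[\mathbb 1_{\mathcal E_\gamma}\phi]+\tfrac1\gamma\mathrm E[(1-f)(1-y)\phi]\;\le\;\eta(\gamma)+\tfrac1\gamma\mathrm E[(1-y)\phi].\tag{1}$$

Expectations of this kind are over a fresh example, with the training data held fixed.

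**Hypotheses.** A randomized hypothesis is a function $g:\mathcal X\to[0,1]$ that labels $x$ positive with probability $g(x)$. Its risk is its probability of error, $R_f(g)=\mathrm E|g-f|$. A deterministic hypothesis takes values in $\{0,1\}$.

### 2.2 An Example of the Generative Process

DR motivate Condition 3 with a spoon that is always photographed beside a fork. Suppose that each of these two instances has probability $\eta$, that neither occurs in negative bags, and that the target is either "spoon" or "fork." The data are the same for both targets. The two risks of any hypothesis sum to at least $2\eta$, so an error of $\eta$ is unavoidable. A learner that commits to one concept risks an error of $2\eta$, while accepting both objects costs exactly $\eta$.

Accepting every concept consistent with the negative bags is not a solution in general. For singletons on a continuous domain, it accepts almost every instance. The learner must therefore decide which concepts to hedge between.

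### 2.3 Relationship to Prior Models

Every process in DR's family MI-GEN$(\gamma)$ has $\eta(\gamma)=\nu=0$, and DR show that this family includes the model of Blum and Kalai (1998). They also represent the arbitrary distributions over tuples of Sabato and Tishby (2012) as processes that satisfy Conditions 2 and 4 but may fail Condition 3. Our results cover those processes too.

## 3. Learning Accurate Concepts from MI Data with Exceptions

Table 1 summarizes the instance-level results. Throughout, $\epsilon,\delta\in(0,\frac12]$ and logarithms are natural unless a base is shown.

*Table 1: Instance-level guarantees, with $\eta=\eta(\gamma)$.*

| Result | Conditions | Hypothesis | Risk | Examples |
|---|---|---|---|---|
| DR, Theorem 1 | 2, 3 | in $\mathcal F$ | $\epsilon$ | $O(N)$ |
| Theorem 1 | 2 | randomized | $\eta+\epsilon$ | $O(N)$ |
| Theorem 2 | 2 | deterministic | $\eta+\epsilon$ | $O(N)$ for fixed $\delta$ |
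| Theorem 3 | 2 | union of concepts | $\eta+\epsilon$ | $O(N\log\frac1\epsilon)$ |
| Theorem 6 | none | randomized | $\eta+(1+\kappa)\frac\nu\gamma+\epsilon$ | $O(N/\kappa)$ |

We use one standard result. It follows from the two relative deviation bounds of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1) and the inequality $\sqrt{ab}\le(a+b)/2$.

**Fact 1** *Let $\mathcal A$ be a family of events with growth function $\Pi$, and let $\widehat{\mathrm P}$ be the empirical measure of $k$ independent examples. With probability at least $1-\delta$, every $A\in\mathcal A$ satisfies*

$$\mathrm P(A)\le2\widehat{\mathrm P}(A)+\xi\quad\text{and}\quad\widehat{\mathrm P}(A)\le2\mathrm P(A)+\xi,\qquad\text{where }\xi=\tfrac4k\log\tfrac{8\Pi(2k)}\delta.$$

By Sauer's lemma, $\Pi(2k)\le(2ek/d)^d$ for VC dimension at most $d\le k$. For $k\ge d$ we write

$$\theta=\frac4k\Big(d\log\frac{2ek}d+\log\frac{32}\delta\Big).$$

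For any $\rho\le\frac12$, a sample size $k=O\big(\frac1\rho(d\log\frac1\rho+\log\frac1\delta)\big)$ makes $\theta\le\rho$.

### 3.1 Learning Accurate Instance Concepts

Our learner takes $n=2k$ examples and a function $\psi:[0,1]\to[0,1]$, and proceeds as follows.

1. Among the concepts that vanish on all examples with $y=0$ in the first half of the sample, keep one for each labeling of that half. Call this set $H$, and give each $h\in H$ the weight $W_1(h)=1$.
2. Let $x_1,\dots,x_k$ be the instances in the second half. For $t=1,\dots,k$, define the *vote* $w_t$ and update the weights by

$$w_t(x)=\frac{\sum_{h\in H}W_t(h)h(x)}{\sum_{h\in H}W_t(h)},\qquad W_{t+1}(h)=W_t(h)\big(1+h(x_t)\,\psi(w_t(x_t))\big).$$

For decreasing $\psi$, a concept gains weight when it covers an instance that has little support from the others. The next lemma shows that, on average, the votes then dominate half of the target.

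**Lemma 1** *Under Condition 2, with probability at least $1-\delta$, we have $\mathrm E[(1-y)w_t]\le\theta$ for every $t$, and*

$$\frac1k\sum_{t=1}^k\mathrm E[f\,\psi(w_t)]\le\frac2k\sum_{t=1}^k\mathrm E[w_t\,\psi(w_t)]+2\theta.$$

**Proof** See Appendix A. ■

For $\lambda\in(0,\frac14]$, run the learner with $\psi(w)=\max\{0,1-w/\lambda\}$ and output

$$g^{\lambda}=\frac1k\sum_{t=1}^k\min\{1,w_t/\lambda\}.$$

This hypothesis may miss many positive instances. However, it can do so only if it partly rejects a comparable mass of negative instances that the votes support.

**Lemma 2** *Under Condition 2, with probability at least $1-\delta$, the hypothesis $g=g^\lambda$ satisfies*

$$\mathrm E[(1-y)g]\le\theta/\lambda\qquad\text{and}\qquad \mathrm E[f(1-g)]\le4\lambda\,\mathrm E[(1-f)g(1-g)]+4\theta.$$

**Proof** Let $g_t=\min\{1,w_t/\lambda\}$. The first claim follows from Lemma 1 and $g_t\le w_t/\lambda$.

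For the second, put $\alpha=\mathrm E[f(1-g)]$ and $v=\mathrm E[(1-f)g(1-g)]$. We have $\psi(w_t)=1-g_t$ and $w_t\psi(w_t)=\lambda g_t(1-g_t)$. Lemma 1 and the concavity of $u(1-u)$ give

$$\alpha\le2\lambda\,\mathrm E[g(1-g)]+2\theta\le2\lambda(\alpha+v)+2\theta.$$

Since $2\lambda\le\frac12$, it follows that $\alpha\le4\lambda v+4\theta$. ■

We can now prove the main result.

**Theorem 1** *Assume only Condition 2. With probability at least $1-\delta$, the hypothesis $g=g^{1/4}$ satisfies*

$$R_f(g)\le\eta(\gamma)+\frac{12\,\theta}\gamma\qquad\text{for all }\gamma\in(0,1]\text{ simultaneously.}$$

*In particular, $O\big(\frac1{\epsilon\gamma}(d\log\frac1{\epsilon\gamma}+\log\frac1\delta)\big)$ examples suffice for risk at most $\eta(\gamma)+\epsilon$.*

**Proof** On the event of Lemma 2, which does not involve $\gamma$,

$$R_f(g)=\mathrm E[f(1-g)]+\mathrm E[(1-f)g]\le4\theta+\mathrm E[(1-f)(2g-g^2)].$$

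The function $\phi=2g-g^2$ takes values in $[0,1]$ and is at most $2g$. By Equation 1, the last expectation is at most

$$\eta(\gamma)+\tfrac2\gamma\mathrm E[(1-y)g]\le\eta(\gamma)+8\theta/\gamma.$$

This proves the first claim, and taking $\theta\le\epsilon\gamma/12$ gives the second. ■

The deterministic hypothesis $\mathbb 1[g\ge\frac12]$ has risk at most $2R_f(g)$. So when $\eta(\gamma)=0$, we recover Theorem 1 of DR in full.

### 3.2 Learning Deterministic Instance Concepts

When $\eta(\gamma)>0$, the factor of two from thresholding matters. It can be avoided by memorizing frequent instances and rounding the remaining ones in small groups. We assume here that $\mathcal X$ has a measurable injection into $\mathbb R$, as every Borel subset of a Euclidean space does.

**Theorem 2** *Assume Condition 2, and let $\xi=\frac4k\log(16e^2k^2/\delta)$. Given $\gamma$ and $3k$ examples, a randomized algorithm outputs $G:\mathcal X\to\{0,1\}$ such that, with probability at least $1-3\delta$,*

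$$R_f(G)\le\eta(\gamma)+\frac{38\,\theta+14\,\xi\log(1/\delta)}\gamma.$$

*For fixed $\delta$, therefore, $O(N)$ examples suffice for risk at most $\eta(\gamma)+\epsilon$.*

**Proof** See Appendix A. ■

A learner that is given $\epsilon$ need not know $\gamma$. It can use the smallest value for which the last term is at most $\epsilon$, because $\eta(\cdot)$ is nondecreasing.

The learners so far enumerate $H$. The learner of DR instead makes one call to *minimum one-sided disagreement* (Simon, 2012). This rule returns a concept that vanishes on all examples with $y=0$ and, subject to that, covers as many examples with $y=1$ as possible. A few more calls suffice to tolerate exceptions.

**Theorem 3** *Assume Condition 2. An algorithm that makes $O(\log\frac1\epsilon)$ calls to minimum one-sided disagreement, and does not know $\gamma$, outputs a union of concepts whose risk is at most $\eta(\gamma)+\epsilon$ with probability at least $1-\delta$, using*

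$$O\Big(\tfrac1{\epsilon\gamma}\big(d\log\tfrac1\epsilon\log\tfrac1{\epsilon\gamma}+\log\tfrac1\delta\big)\Big)$$

*examples.*

**Proof** See Appendix A. ■

### 3.3 Learning Accurate Bag Concepts

Accepting a fork does no harm to bag labels if forks occur only in positive bags. Accordingly, exceptions increase the sample size for bag classification but do not limit its accuracy. Let $R_F(\widehat G)$ be the probability that a rule $\widehat G$, applied to independent instances from a new bag $B$, disagrees with $F(B)$.

**Theorem 4** *Assume Conditions 2 and 4 with $\pi>0$. Given $\pi$ and a bound $\bar\eta\ge\eta(\gamma)$, one can achieve $R_F(\widehat G)\le\epsilon$ with probability at least $1-\delta$ from $O\big(\frac1\rho(d\log\frac1\rho+\log\frac1\delta)\big)$ examples, where*

$$\rho=\epsilon\pi\min\{\gamma,\ \epsilon\pi/\bar\eta\},$$

*provided that test bags supply $m=\lceil\frac8\pi\log\frac2\epsilon\rceil$ instances. We read $1/0$ as $\infty$.*

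**Proof** Let $g=g^\lambda$ with $\lambda=\min\{\frac14,\frac{\epsilon\pi}{24\bar\eta}\}$, and work on the event of Lemma 2. The first inequality of Equation 1, with $\phi=g(1-g)\le\min\{\frac14,g\}$, gives $\mathrm E[(1-f)\phi]\le\bar\eta/4+\theta/(\lambda\gamma)$. Hence $\mathrm E[f(1-g)]\le\lambda\bar\eta+8\theta/\gamma$.

Label a test bag positive when the mean of $g$ over its $m$ instances is at least $\pi/4$. By the Chernoff bound, the mean of $f$ in a positive bag is at least $\pi/2$, except with probability $e^{-m\pi/8}\le\epsilon/2$. Any other error requires the mean of $(1-y)g$ or of $f(1-g)$ to reach $\pi/4$. Markov's inequality therefore gives

$$R_F(\widehat G)\le\frac\epsilon2+\frac4\pi\Big(\frac\theta\lambda+\lambda\bar\eta+\frac{8\theta}\gamma\Big).$$

If $\theta\le\rho/576$, each term in parentheses is at most $\epsilon\pi/24$. ■

For $\bar\eta=0$, the leading factor is $1/(\epsilon\pi\gamma)$, compared with $1/(\epsilon^2\pi\gamma)$ in Theorem 3 of DR. The choice $\gamma=\bar\eta=1$ is valid for every process and gives $1/(\epsilon\pi)^2$.

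### 3.4 Discussion

The next result shows that neither term of Theorem 1 can be improved in general. We include $\nu$ for use in Section 3.7.

**Theorem 5** *Let $d\ge2$, $\epsilon\le2^{-8}$, $\delta\le\frac18$ and $0<\gamma\le\frac12$. Let $\eta,\nu\ge0$ satisfy $b:=\eta+\nu/\gamma\le\frac18$. There are a class $\mathcal F$ of VC dimension at most $d$ and a family of processes, all with $\eta(\gamma)=\eta$ and the given $\nu$, for which the following hold even if the learner observes entire bags.*

1. *A learner that achieves $R_f(g)\le b+\epsilon$ with probability at least $1-\delta$ on every process needs $\Omega\big(\frac1{\epsilon\gamma}(d\log\frac1\epsilon+\log\frac1\delta)\big)$ bags.*
2. *For any learner and sample size, some process makes $R_f(g)\ge b$ with probability at least $\frac12$. If the learner always outputs a member of $\mathcal F$, the same holds with $2b$ in place of $b$.*

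**Proof** See Appendix A. ■

Taking $\nu=0$, the sample size of Theorem 1 is optimal up to a constant factor when $\epsilon^{O(1)}\le\gamma\le\frac12$. Part 2 shows that no sharper analysis of the learner of DR could give Theorem 1.

### 3.5 Relation to Prior Learnability Results

DR obtain their Theorem 1 from the analysis of one-sided noise by Simon (2012). With the labels exchanged, the problem becomes learning from positive and unlabeled data with selection bias. In that setting, Coudray et al. (2023) assume a labeling probability bounded away from zero. Mansouri and Ben-David (2025) obtain a bound of the form $O(N)$ from a weight ratio that is bounded below on symmetric differences of concepts. These assumptions play the role of Condition 3 and exclude the example of Section 2.2.

The closest route to a bound of the form $\eta+\epsilon$ that we know is the selective classifier of Goldwasser et al. (2020). It trades test error $O(\epsilon)$ against a rejection rate of $\tilde O(d/(n\epsilon))$ on the training distribution. If it is trained on instances from negative bags and rejection is read as a positive label, Equation 1 leads to risk $\eta+\epsilon$ from $\tilde O(d/(\epsilon^2\gamma))$ examples. The same route gives the case $\bar\eta=1$ of Theorem 4 up to logarithms. Those authors show that the sum of their two errors can be of order $\sqrt{d/n}$. Theorem 1 escapes this rate by charging missed positives to exceptional instances that are correctly rejected. The greedy step in Theorem 3 is theirs, and our contribution there is the stopping rule and its analysis.

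Blanc (2026) showed that randomized hypotheses reduce the error under adversarial label noise of rate $\eta$ to $\eta+\epsilon$, using $\tilde O(d/\epsilon^4)$ examples. Deterministic hypotheses cannot beat $2\eta$ in that model (Bshouty et al., 2002). Blanc's hypotheses, like ours, apply a scalar function to a weighted vote, and he observes that they can be rounded when no point is heavy. His adversary is stronger than ours, being two-sided and adaptive. On the other hand, his $\eta$ counts every wrong label, whereas here most labels can be wrong while $\eta(\gamma)=0$.

The two settings can also be compared directly. Equation 1 remains valid with $\mathbb 1_{\mathcal E_\gamma}$ replaced by the smaller function $(1-f)\max\{0,1-(1-c)/\gamma\}$, and $\eta(\gamma)$ by its mean. So does Theorem 1. At $\gamma=1$ this mean is the noise rate $\mathrm P[f(x)=0,y=1]$. Thus $\tilde O(d/\epsilon)$ independent examples suffice to come within $\epsilon$ of the noise rate under arbitrary one-sided noise.

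Multiplicative weights (Littlestone and Warmuth, 1994) and the averaging of online hypotheses (Cesa-Bianchi et al., 2004) are standard tools. The use of a packing to obtain a logarithm in a lower bound follows Massart and Nédélec (2006).

### 3.6 Relation to Prior Hardness Results

Sabato and Tishby (2012) note that instance labels cannot be recovered if all bags are positive. In that case every negative instance is exceptional, so there is no conflict with Theorem 1. Our results also leave computational hardness intact. The set $H$ may have size exponential in $d$, and minimum one-sided disagreement is NP-hard for some classes (Simon, 2012). Theorem 3 runs in polynomial time whenever that rule does.

### 3.7 Must Negative Bags Be Clean?

An annotator who overlooks an object violates Condition 2, and the first step of our learner may then discard the target. Replacing elimination by a gradual penalty gives a guarantee with no assumption on the labels.

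**Theorem 6** *Let $f\in\mathcal F$, and let $(x,y)$ have any distribution. Given $\gamma,\kappa\in(0,1]$ and $2k$ examples, an algorithm outputs a randomized hypothesis $g$ such that, with probability at least $1-\delta$,*

$$R_f(g)\le\eta(\gamma)+(1+\kappa)\frac\nu\gamma+\frac{5\,\theta}{\kappa\gamma}.$$

**Proof** See Appendix A. ■

The algorithm knows neither $\eta(\gamma)$ nor $\nu$. By Theorem 5, the coefficients of $\eta(\gamma)$ and $\nu/\gamma$ cannot be less than one.

## 4. Learning to Rank from MI Data with Exceptions

When positive instances are rarer than exceptional ones, rejecting everything already has risk below $\eta(\gamma)$. Ranking is then the more informative task. For a score $s$, let $R_f^{\mathrm{AUC}}(s)=\mathrm P[s(x_-)\ge s(x_+)]$, where $x_-$ and $x_+$ are independent negative and positive instances. Ties count as errors. Let $p_{\mathrm{neg}}=\mathrm P[f(x)=0]$, and assume that $0<p_{\mathrm{neg}}<1$.

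We run the learner of Section 3.1 with $\psi(w)=\theta/(\theta+w)$. The resulting update resembles the portfolio rule of Helmbold et al. (1998).

**Theorem 7** *Assume Condition 2. With probability at least $1-\delta$, the score $s=\theta+\frac1k\sum_tw_t$ satisfies, for all $\gamma\in(0,1]$,*

$$R_f^{\mathrm{AUC}}(s)\le\frac{\eta(\gamma)}{p_{\mathrm{neg}}}+\frac{8\,\theta}{\gamma\,p_{\mathrm{neg}}(1-p_{\mathrm{neg}})}.$$

**Proof** Since $w\psi(w)\le\theta$, Lemma 1 and the convexity of $1/u$ give $\mathrm E[f/s]\le4$. Lemma 1 also gives $\mathrm E[(1-y)s]\le2\theta$, so

$$\mathrm E[(1-f)(1-\mathbb 1_{\mathcal E_\gamma})s]\le2\theta/\gamma.$$

The event $x_-\in\mathcal E_\gamma$ has probability $\eta(\gamma)/p_{\mathrm{neg}}$. On its complement, bound the indicator of an error by $s(x_-)/s(x_+)$. By independence, this contributes at most $\frac{2\theta}{\gamma p_{\mathrm{neg}}}\cdot\frac4{1-p_{\mathrm{neg}}}$. ■

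The first term is the fraction of negative instances that are exceptional, and it does not grow as positives become rare. With $p=\min\{p_{\mathrm{neg}},1-p_{\mathrm{neg}}\}$, the second term is at most $\epsilon$ after $\tilde O(d/(\epsilon\gamma p))$ examples.

Theorem 4 of DR assumes Condition 3 and that $c$ lies in a class of pseudo-dimension $d$, and it uses $\tilde O(d/(\epsilon\gamma p)^4)$ examples. Under those assumptions $f=\mathbb 1[c\ge1]$ lies in a class of VC dimension at most $d$, so Theorem 7 applies. Their result has the separate merit of holding for ordinary empirical risk minimization.

## 5. Conclusion

We have shown that instance concepts can be learned from bags without assuming that every negative instance appears in negative bags. In the worst case, exceptional instances cost exactly their probability in error, and they do not change the order of the sample size. Two questions remain open. We do not know whether a deterministic hypothesis can match Theorem 1 for every $\delta$, or whether an algorithm based on minimum one-sided disagreement can avoid the additional logarithm in Theorem 3.

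## Appendix A. Detailed Proofs

### Proof of Lemma 1

Apply Fact 1 to the first half of the sample and to each of the families $\{h=1,y=0\}$ and $\{h\ne f\}$, indexed by $h\in\mathcal F$, with failure probability $\delta/4$ each. With probability at least $1-\delta/2$, every such event that contains no example has probability at most $\theta$. Fix a first half with this property.

Every $h\in H$ then has $\mathrm E[(1-y)h]\le\theta$, and so does every convex combination $w_t$. By Condition 2, almost surely some $h^*\in H$ agrees with $f$ on the first half. Hence $\mathrm P[h^*\ne f]\le\theta$. Also, $|H|\le(ek/d)^d$, so $\log(2|H|/\delta)\le k\theta/4$.

Let $p_t=W_t(h^*)/\sum_hW_t(h)$, and put

$$r_t=h^*(x_t)\psi(w_t(x_t)),\qquad u_t=w_t(x_t)\psi(w_t(x_t)).$$

Step $t$ multiplies the weight of $h^*$ by $1+r_t$ and the total weight by $1+u_t$. Since $r_t\in[0,1]$ and $u_t\ge0$,

$$\frac{p_t}{p_{t+1}}=\frac{1+u_t}{1+r_t}\le u_t+\frac1{1+r_t}\le1+u_t-\frac{r_t}2.$$

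Let $\Delta_t=\mathrm E[(h^*/2-w_t)\psi(w_t)]$, which is determined by the examples before $x_t$. Given those examples, the mean of $p_t/p_{t+1}$ is at most $1-\Delta_t\le e^{-\Delta_t}$. Thus $p_t^{-1}\exp(\sum_{i<t}\Delta_i)$ is a nonnegative supermartingale with initial value $|H|$.

By Markov's inequality and $p_{k+1}\le1$, with probability at least $1-\delta/2$,

$$\sum_{t=1}^k\Delta_t\le\log\frac{2|H|}\delta\le\frac{k\theta}4.$$

This is the claimed inequality with $h^*$ in place of $f$ and $\theta/2$ in place of $2\theta$. Replacing $h^*$ by $f$ adds at most $\theta$. ■

### Proof of Theorem 2

Regard $\mathcal X$ as a subset of $\mathbb R$. Apply Fact 1 to the first $k$ examples and to each of the families $\{x\in I\}$ and $\{x\in I,y=0\}$, where $I$ ranges over intervals, including single points. Both have $\Pi(2k)\le(ek)^2$. So the conclusions hold with the stated $\xi$, with probability at least $1-\delta$.

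**Frequent instances.** Let $K$ be the set of points with empirical frequency above $3\xi/\gamma$. Each has probability above $\xi/\gamma$. For $x\in K$, let $G(x)$ be the smallest label observed with $x$.

If $G(x)=0$, then $f(x)=0$ by Condition 2. If $G(x)=1$, then the example $(x,0)$ has probability at most $\xi$, so $1-c(x)<\gamma$. Hence all errors on $K$ lie in $K\cap\mathcal E_\gamma$.

**Other instances.** The sampled points outside $K$, together with the open intervals into which all the sampled points cut the line, partition $\mathcal X\setminus K$ into finitely many cells. Each cell has probability at most $\tau=7\xi/\gamma$.

Apply Lemma 2 with $\lambda=\frac1{16}$ to the remaining $2k$ examples, the class $\{h\setminus K:h\in\mathcal F\}$ and the target $f'=f\setminus K$. This class has VC dimension at most $d$, and $f'$ satisfies Condition 2. The resulting $g$ vanishes on $K$. With $\alpha=\mathrm E[f'(1-g)]$ and $v=\mathrm E[(1-f')g(1-g)]$, we have with probability at least $1-\delta$ that

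$$\alpha\le v/4+4\theta,\qquad \mathrm E[(1-y)g]\le16\theta.$$

Draw an independent uniform $\zeta_I\in[0,1]$ for each cell $I$, and set $G(x)=\mathbb 1[g(x)>\zeta_I]$ for $x\in I$. The errors $Y_I=\int_I|G-f|\,\mathrm{dP}$ are independent and lie in $[0,\tau]$. Their means sum to $\alpha+\mathrm E[(1-f')g]$.

The deviation of $Y_I$ from its mean is $\int_I(1-2f)(G-g)\,\mathrm{dP}$. By the Cauchy–Schwarz inequality, its variance is at most $\tau\int_Ig(1-g)\,\mathrm{dP}$. The variances therefore sum to at most $\tau(\alpha+v)$.

Put $L=\log(1/\delta)$. By Bernstein's inequality, with probability at least $1-\delta$, the sum $\sum_IY_I$ exceeds its mean by at most

$$\sqrt{2\tau(\alpha+v)L}+\tfrac23\tau L\le\tfrac12(\alpha+v)+2\tau L.$$

Since $\frac32\alpha+\frac12v\le v+6\theta$, we obtain

$$\sum_IY_I\le\mathrm E[(1-f')(2g-g^2)]+6\theta+2\tau L.$$

As $g$ vanishes on $K$, we may replace $f'$ by $f$ in this expectation. The first inequality of Equation 1 then bounds it by $\mathrm P(\mathcal E_\gamma\setminus K)+32\theta/\gamma$. Adding the errors on $K$ gives the stated bound. For fixed $\delta$ we have $\xi=O(\theta)$, which gives the sample size. ■

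### Proof of Theorem 3

Let $\widehat{\mathrm P}$ be the empirical measure of all $n$ examples. Let $V$ be the set of concepts that vanish on those with $y=0$. Almost surely, $f\in V$.

Starting from $G_0=\emptyset$, choose $h_i\in V$ to maximize $r_i=\widehat{\mathrm P}(h_i\setminus G_{i-1})$, and set $G_i=G_{i-1}\cup h_i$. Each step is one call to minimum one-sided disagreement, with the covered examples deleted. The values $r_i$ are nonincreasing. Output $G_i$ for the first $i\in\{0,10,20,\dots\}$ such that

$$r_{i+1}\le\epsilon/4\qquad\text{or}\qquad r_{i+10}\ge r_{i+1}/2.$$

If the algorithm does not stop at $i$, then $r_{i+11}<r_{i+1}/2$. So it makes at most $J=10\lceil\log_2(4/\epsilon)\rceil+10$ calls.

Apply Fact 1 to the events $\{x\in U,y=0\}$, $f\setminus U$ and $U'\setminus(U\cup f)$, where $U$ and $U'$ range over unions of at most $J$ concepts. Their growth function at $2n$ is at most $3(1+(2en/d)^d)^{2J}$. The conclusions therefore hold with

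$$\xi=O\Big(\frac{Jd\log(2en/d)+\log(1/\delta)}n\Big).$$

No $G_j$ contains an example with $y=0$. By Equation 1,

$$\mathrm P(G_j\setminus f)\le\eta(\gamma)+\xi/\gamma\qquad\text{for }j\le J.\tag{2}$$

Since $f\in V$, we have $\widehat{\mathrm P}(f\setminus G_i)\le r_{i+1}$, and so $\mathrm P(f\setminus G_i)\le2r_{i+1}+\xi$. Under the first stopping condition, this gives $R_f(G_i)\le\eta(\gamma)+\epsilon/2+2\xi/\gamma$.

Under the second, let $T=G_{i+10}\setminus(G_i\cup f)$. Then

$$\widehat{\mathrm P}(T)\ge\sum_{j=i+1}^{i+10}r_j-r_{i+1}\ge4r_{i+1},$$

so $\mathrm P(T)\ge2r_{i+1}-\xi/2$. Therefore,

$$R_f(G_i)\le\mathrm P(G_i\setminus f)+\mathrm P(T)+\tfrac32\xi=\mathrm P(G_{i+10}\setminus f)+\tfrac32\xi\le\eta(\gamma)+3\xi/\gamma,$$

where the last step uses Equation 2. In both cases it suffices that $\xi\le\epsilon\gamma/6$, which holds at the stated sample size. ■

### Proof of Theorem 5

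**Construction.** Let $q$ be the power of two in $(\frac1{16\epsilon},\frac1{8\epsilon}]$, so that $q>16$. Let $\mu$ be the uniform distribution on $\Omega=\mathbb F_q^d$. There are at least $q^{d-1}$ linear hyperplanes in $\Omega$. Each has measure $1/q$, and any two differ on a set of measure $2/q-2/q^2>1/q$. A set shattered by hyperplanes is linearly independent and lies in a hyperplane, so it has at most $d-1$ points.

Add six points $a_0,a_1,e_0,e_1,u_0,u_1$ to $\Omega$. Let $\mathcal F$ consist of the sets

$$f_{h,\sigma}=h\cup\{a_\sigma,e_\sigma,u_1\},$$

where $h$ is a hyperplane and $\sigma\in\{0,1\}$. Its VC dimension is at most $d$.

To generate a bag for the target $f_{h,\sigma}$, proceed as follows.

1. Draw a point $z$. It equals each of $a_0,a_1$ with probability $2\eta$ and each of $e_0,e_1$ with probability $2\nu/\gamma$. With the remaining probability $1-4b\ge\frac12$, it is drawn from $\mu$.
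2. If $z\in(\Omega\setminus h)\cup\{e_0,e_1\}$, set $y=0$ with probability $\gamma$. In all other cases set $y=1$.
3. Output the uniform distribution on $\{z,u_y\}$, with label $y$.

The label is a function of the bag. The only exceptional instance is $a_{1-\sigma}$, which has probability $\eta$. The only positive instance in negative bags is $e_\sigma$, and $\mathrm P[x=e_\sigma,y=0]=\nu$.

**Part 2.** The law of the data does not depend on $\sigma$. For any $g$, the errors on $\{a_0,a_1,e_0,e_1\}$ under the two values of $\sigma$ sum to $2b$. For $g\in\mathcal F$, they equal $0$ and $2b$. Taking $\sigma$ uniformly at random proves Part 2.

**Part 1.** Fix $h$ and take $\sigma$ uniform. Given $g$, the error on the four points is at least $b$ with probability at least $\frac12$. The error on $\Omega$ is at least $\frac14\mathrm E_\mu|g-h|$. A successful learner must therefore satisfy

$$\mathrm E_\mu|g-h|\le4\epsilon\le\tfrac1{2q}$$

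with probability at least $1-2\delta$. On this event, $h$ is the unique hyperplane nearest to $g$, so the learner identifies it.

Consider the reference process in which $h$ is replaced by the empty set. The Kullback–Leibler divergence of one bag from this reference is at most $\frac1q\log\frac1{1-\gamma}\le2\gamma/q$. For uniform $h$, the mutual information between $h$ and $n$ bags is thus at most $2n\gamma/q$. Fano's inequality gives

$$2n\gamma/q\ge\tfrac34(d-1)\log q-\log2\ge\tfrac12(d-1)\log q.$$

Next, the laws of one bag under two hyperplanes are within total variation distance $2\gamma/q$. The two samples can be coupled to coincide with probability at least $(1-2\gamma/q)^n\ge e^{-4n\gamma/q}$. If the learner uses the same coins in both runs, it then misidentifies at least one of the hyperplanes. Hence $4\delta\ge e^{-4n\gamma/q}$. Since $q>1/(16\epsilon)$ and $\delta\le\frac18$, the two inequalities prove Part 1. ■

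### Proof of Theorem 6

Let $H$ contain one concept for each labeling that $\mathcal F$ induces on the first $k$ instances. By Fact 1, with probability at least $1-\delta/2$, the member $h^*$ that agrees with $f$ on them has $\mathrm P[h^*\ne f]\le\theta$. Put $\tau=\kappa/7$ and $\beta=\tau\gamma$.

**The algorithm.** Start with unit weights, and define the vote $w_t$ as in Section 3.1. For an instance with $w=w_t(x)$, set

$$(g_t(x),\phi_t(x))=\begin{cases}(1,\,1)&\text{if }w\ge\frac{1-\tau}2,\\[2pt]\Big(0,\ \frac{(1+\tau)w}{(1-\tau)(1-w)}\Big)&\text{otherwise.}\end{cases}$$

In both cases, $\phi_t\in[0,1]$ and $(1-w)\phi_t\le\frac{1+\tau}{1-\tau}w$.

For an example $(x,y)$, put $z=(1-y)/\gamma$ and define

$$\ell_1=1-g_t(x)-(1+\kappa)z,\qquad \ell_0=g_t(x)-\phi_t(x)(1-z).$$

Both are at most $1/\gamma$, so $\beta\ell_0,\beta\ell_1\le\tau<1$. Also, $|\ell_1-\ell_0|\le3/\gamma$. On the $t$-th example $(x,y)$ of the second half, update

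$$W_{t+1}(h)=\frac{W_t(h)}{1-\beta\,\ell_{h(x)}}.$$

The output is $g=\frac1k\sum_tg_t$.

**The total weight does not increase.** Let $\Psi(u)=u/(1-\beta u)$, which is increasing for $u<1/\beta$. An update multiplies the total weight by $1+\beta S$, where $S=w\Psi(\ell_1)+(1-w)\Psi(\ell_0)$. We check that $S\le0$.

- If $y=1$ and $g_t=1$, then $\ell_1=\ell_0=0$.
- If $y=1$ and $g_t=0$, then $\ell_1=1$ and $\ell_0=-\phi_t$. Hence $S\le\frac w{1-\tau}-\frac{(1-w)\phi_t}{1+\tau}=0$.
- If $y=0$, let $u=z-1+g_t\in[0,1/\gamma]$. Then $\ell_0=\phi_tu$ and $\ell_1\le-(1+\kappa)u$, so
$$S\le wu\Big(\frac{1+\tau}{(1-\tau)^2}-\frac{1+\kappa}{1+(1+\kappa)\tau}\Big).$$
The expression in parentheses is nonpositive exactly when $(1+\kappa)(1-3\tau)\ge1+\tau$. This holds because $\kappa=7\tau\le1$.

It follows that $W_{k+1}(h^*)\le|H|$.

**The risk.** Let $L_t(h)=\mathrm E[\ell_{h(x)}]$ at step $t$. Given the past, $W_t(h^*)/W_{t+1}(h^*)$ has mean $1-\beta L_t(h^*)\le e^{-\beta L_t(h^*)}$. So $\exp(\beta\sum_{i<t}L_i(h^*))/W_t(h^*)$ is a nonnegative supermartingale with initial value one. By Markov's inequality, with probability at least $1-\delta/2$,

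$$\frac1k\sum_tL_t(h^*)\le\frac{\log(2|H|/\delta)}{\beta k}\le\frac{7\theta}{4\kappa\gamma}.$$

The bound on $|\ell_1-\ell_0|$ gives $L_t(f)\le L_t(h^*)+3\theta/\gamma$. Finally, by the first inequality of Equation 1,

$$L_t(f)=R_f(g_t)-\mathrm E[(1-f)\phi_t(1-z)]-(1+\kappa)\frac\nu\gamma\ \ge\ R_f(g_t)-\eta(\gamma)-(1+\kappa)\frac\nu\gamma.$$

Since $R_f$ is affine, averaging over $t$ completes the proof. ■
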